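# PRODUCT FORM BY DELAYED RELEASE: A MACHINE THRESHOLD FOR NONEXPONENTIAL MANUFACTURING SYSTEMS

Claude

*Autonomous unpublished manuscript*

Machine allocation models treat workstations as independent queues. For machines that cannot be interrupted, the classical justification requires exponential processing times. We determine when independence can instead be enforced by holding finished jobs for a while. We consider open networks with Poisson external arrivals and independent processing times that are not known in advance. Let $\nu$ be the largest rate of an exponential distribution whose moment generating function dominates that of the processing time. A workstation with $m$ machines and visit rate $\lambda$ has a local nonpreemptive rule that gives an exact product form for every routing if $\lambda<m\nu$, and has none if $\lambda>m\nu$. For processing times that are new better than used in expectation, $\nu$ is the processing rate, so no capacity is lost. For processing times with an increasing failure rate, bounded if $m>1$, the work-in-process under a suitable rule agrees with the $M/M/m$ formula to first order in heavy traffic. No local rule can guarantee less than that formula for all routings when rework is allowed.

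*Subject classifications:* Manufacturing: machine allocation and release of jobs. Queues, networks: product form with nonexponential service times.

---

The designer of a manufacturing system has to decide how many machines to install at each workstation to keep the work-in-process (WIP) below a target. The problem is tractable if the WIP at a workstation depends only on its own machines and on the rate at which it is visited. This holds in the product-form networks of Jackson (1957), Baskett et al. (1975) and Kelly (1979). In these networks, a first-come-first-served (FCFS) workstation must have exponential processing times with the same mean for all products. Other distributions are admitted under disciplines such as processor sharing, which interrupt operations in progress (cf. Chandy, Howard and Towsley 1977). Production machines seldom meet either requirement.

Boxma, Rinnooy Kan and Van Vliet (1990) formulated the allocation problem for exponential machines. Frenk, Labbé, Van Vliet and Zhang (1994) gave algorithms for it with worst-case ratios 2 and 3/2. They adopt the exponential model because it can be analyzed exactly, and note that it may not fit practice. For other distributions one usually relies on decomposition approximations (Whitt 1983, Van Vliet and Rinnooy Kan 1991), which carry no error guarantee. With product-dependent processing times, an FCFS network may even be unstable although every workstation has spare capacity (Bramson 1994).

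Several rigorous results are available beyond the exponential case. Dai, Glynn and Xu (2023) and Dai and Huo (2024) obtain product forms in multi-scale heavy-traffic limits. Guang, Chen and Dai (2024) bound individual queues in that regime, with constants that depend on the network. Righter and Shanthikumar (1992) compare FCFS with other disciplines at single servers whose service times have an increasing likelihood ratio.

Closest to our approach is the emulation of a virtual queueing system. Parekh and Gallager (1993) emulate processor sharing without preemption. El Gamal et al. (2006) and Shah, Walton and Zhong (2014) emulate product-form networks. These constructions use packets whose sizes are known in advance. A machine that learns a processing time only by completing the operation faces a different problem, and we show that this problem is not always solvable.

In this paper we prove the following for open networks with Poisson external arrivals.

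- Exact product form can be enforced by local nonpreemptive rules when $\lambda_j<m_j\nu_j$ at every workstation, where $\nu_j$ is an explicit functional of the processing time distribution. The construction extends to bounded product-dependent processing times (Theorem 1).
- No such rule exists when $\lambda_j>m_j\nu_j$ (Theorem 2).
- Suppose that processing times have an increasing failure rate and, if $m>1$, are bounded by $p$. Then FCFS machines with an output buffer achieve product form with at most $L+8L^{2/3}$ jobs on average, plus $2\lambda p$ if $m>1$. Here $L$ is the $M/M/m$ value. This holds at each such workstation, at every stable load and for networks of any size (Theorem 3).
- For every distribution, no local rule guarantees less than $L$ over all routings with rework (Theorem 4).

The main tools are two couplings. They turn observed processing times, one at a time, into exactly independent exponential variables that drive a virtual system the machines can always keep up with. One of them uses the known idea that adding an independent variable, a catalyst, can create stochastic dominance (Aubrun and Nechita 2009; Pomatto, Strack and Tamuz 2020; Mu et al. 2024).

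Section 1 describes the model. Section 2 constructs the rules and proves the threshold. Section 3 treats WIP and machine allocation, and Section 4 gives some numerical values. Conclusions and open questions are in Section 5.

## 1. SYSTEM ANALYSIS

There are $J$ workstations, and workstation $j$ has $m_j$ identical machines. Jobs belong to finitely many classes, each attached to one workstation. External arrivals to the classes form independent Poisson processes. When a workstation releases a job, its next class, or its exit, is drawn from a distribution that depends only on its present class. Every job eventually leaves. We call these arrival and transition data the *routing*. Deterministic routes with repeated visits are included, with one class for each stage of each product. So is random rework. Let $\lambda_j>0$ be the total visit rate of workstation $j$ given by the traffic equations.

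The processing times at workstation $j$ are positive and i.i.d., with finite mean $\tau_j=1/\mu_j$, and are independent of all other primitive variables. An operation cannot be interrupted, and its duration becomes known only when it ends. A finished job frees its machine but may be kept in an unlimited output buffer.

Let $N_j(t)$ count all jobs at workstation $j$, whether waiting, in process or finished. The system is empty at time 0. The *mean WIP* of a workstation is the long-run time average of $EN_j(t)$, taken as an upper limit if necessary. We write $\rho_j=\lambda_j\tau_j/m_j$, and drop the index $j$ when one workstation is discussed.

A *local rule* decides when and on which machine each job starts, and when it is released. It uses only the history of its own workstation and private random numbers. It may be tuned to $m$, $\lambda$ and the processing time distribution. A workstation is *ordinary* if it has exponential processing times and $\rho<1$, works FCFS, and releases jobs on completion.

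**Definition 1.** A local rule is a *product-form rule* if the following holds in every system in which its workstation has visit rate $\lambda$ and all other workstations are ordinary. The vector $(N_1(t),\dots,N_J(t))$ converges in distribution to a vector with independent components. The ordinary workstations have their $M/M/m_j$ laws, and the law at the given workstation is the same in all these systems.

**Definition 2.** Let $S$ be a processing time and $M(\psi)=Ee^{\psi S}$. Its *threshold rate* is

$$\nu=\inf_{\psi>0}\frac{\psi}{1-1/M(\psi)},\qquad\text{with }1/\infty=0 .$$

Equivalently, a number $r>0$ satisfies $r\le\nu$ if and only if

$$M(\psi)\le \frac{r}{r-\psi}\qquad(0\le\psi<r). \tag{1}$$

Letting $\psi\downarrow0$ shows that $\nu\le\mu$. The distributions with $\nu=\mu$ form the $\mathcal M$-class of Klar and Müller (2003). It contains all distributions that are new better than used in expectation (NBUE), since these lie below the exponential with the same mean in the convex order.

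We say that $S$ has an increasing failure rate (IFR) if $\log P(S>t)$ is concave. IFR distributions are NBUE, and their standard deviation is at most their mean (Barlow and Proschan 1975). Constant, uniform and Erlang times are IFR.

For $\rho<1$, let $L(m)$ be the mean of the $M/M/m$ law $(P_n)$, which is determined by

$$\lambda P_{n-1}=\mu\min(n,m)P_n\qquad(n\ge1). \tag{2}$$

Comparison with the $M/M/1$ queue of rate $m\mu$ and with the $M/M/\infty$ queue gives

$$L(m)\ge\max\{\rho/(1-\rho),\ \lambda\tau\}. \tag{3}$$

Let $v_j>0$ be the value of a job at workstation $j$, and let $m_j^L=\lfloor\lambda_j/\mu_j\rfloor+1$. The investment cost is $F(m)=\sum_jF_j(m_j)$, with each $F_j$ convex and nondecreasing. Frenk et al. study the following problem.

### Problem SA

Minimize $F(m)$ over integers $m_j\ge m_j^L$, subject to $\sum_jv_jL_j(m_j)\le W$.

This problem uses the routing only through the visit rates. Its counterpart for the actual machines is as follows.

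### Problem RA

Minimize $F(m)$ over integers $m_j\ge m_j^L$ and over local rules, subject to

$$\sum_jv_j\cdot(\text{mean WIP of workstation }j)\le W$$

for every routing with visit rates $\lambda_1,\dots,\lambda_J$.

## 2. RELEASE RULES AND THEIR ANALYSIS

We first describe a virtual network that has product form. We then show how real machines can reproduce its job movements.

A *token node* with parameters $d\ge0$ and $\theta>0$ works as follows. An arriving job joins the tail of a line and puts a token on top of a stack. Only the top token is served, and interrupted service is resumed later. A token becomes *ready* after $d$ units of service. While the top token is ready, it is removed at rate $1/\theta$, and at that moment the job at the **head** of the line leaves. Thus, tokens are served last-come-first-served, but jobs leave in order of arrival.

A *delay node* holds each job for a constant time $h$. Delay nodes will always be entered from a token node.

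**Lemma 1.** *Consider an open network of token nodes, delay nodes and ordinary workstations, with a routing as in Section 1. Suppose that every token node has $\varrho=\lambda(d+\theta)<1$, where $\lambda$ is its visit rate. Starting from the empty state, the numbers of jobs at the nodes converge in distribution to independent variables. These are geometric with mean $\varrho/(1-\varrho)$ at a token node, Poisson with mean $\lambda h$ at a delay node, and given by (2) at an ordinary workstation. Their means are the long-run averages.*

**Proof.** We use the method of stages (cf. Barbour 1976). Replace each positive constant $d$ or $h$ by a sum of $k$ independent exponential phases with equal means and the same total mean. A token then passes through phases with rates $r_1,\dots,r_f$, where $r_f=1/\theta$ and $\sum_i1/r_i=d+\theta$.

The state of a token node is $x=(c_1,\dots,c_n;\,i_1,\dots,i_n)$. It lists the classes from the head of the line and the phases from the bottom of the stack. Feed the node with Poisson streams of rates $\lambda_c$, and put

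$$\Pi(x)=(1-\varrho)\prod_{l=1}^n\frac{\lambda_{c_l}}{r_{i_l}} .$$

These weights sum to one. A class $c$ departure leads to $x$ only from $(c,c_1,\dots,c_n;\,i_1,\dots,i_n,f)$, and the corresponding probability flow is $\lambda_c\Pi(x)$. For $n\ge1$ there is one other way to enter $x$: an arrival if $i_n=1$, or a phase change if $i_n>1$. In either case its flow is $r_{i_n}\Pi(x)$. The total inflow therefore equals the outflow, so $\Pi$ is stationary. The identity for departures says that the node is quasi-reversible.

Infinite-server nodes and ordinary workstations are also quasi-reversible. An open network of quasi-reversible nodes has the product of their stationary laws as its stationary law (Kelly 1979, Section 3.2).

Now let $k\to\infty$, and describe states by classes and residual durations. The laws of the numbers and classes of jobs do not depend on $k$. The residual service of an unready token converges to a uniform variable on $(0,d)$, and a residual delay to one on $(0,h)$.

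Couple the stationary networks so that their initial states and all phase sums converge almost surely. Use the same external arrivals, the same routing draws, and the same Poisson processes of potential removals and potential exponential completions. In the limit network, each job movement occurs at one of these Poisson epochs, at such an epoch plus a constant $h$, or at the end of an initial delay. Almost surely, no two of these times coincide, and none equals a given time $t$. Also, almost surely no potential removal occurs exactly when a token becomes ready. Hence, for large $k$, the same movements occur in the same order on $[0,t]$, and the states at time $t$ converge. The limit product law is therefore stationary.

The empty state has positive stationary probability, can be reached from every state, and has an exponential holding time. The remaining assertions follow from the limit theorems for regenerative processes. ∎

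A token node can be *driven* by i.i.d. exponential variables $X_1,X_2,\dots$ with mean $\theta$. Its $n$th departure $D_n$ occurs when the total time during which the top token has been ready reaches $X_1+\dots+X_n$. For arbitrary arrival times $A_1\le A_2\le\cdots$ we have

$$D_n\ge A_a+\sum_{i=a}^n(d+X_i)\qquad(a\le n). \tag{4}$$

Indeed, at most $a-1$ tokens arrived before $A_a$, so the ready time accumulated by then is at most $X_1+\dots+X_{a-1}$. Of the first $n$ tokens removed, at least $n-a+1$ received all of their $d$ units of service after $A_a$. That service and the ready time occupy disjoint periods, which gives (4).

We need a matching upper bound for real machines. A *stream* is a sequence of jobs at one workstation, with arrival times $A_n$, i.i.d. processing times $S_n$ and completion times $C_n$. It has *speed* $s$ and *latency* $b$ if, for all arrival times,

$$C_n\le b+\max_{a\le n}\Big\{A_a+\frac1s\sum_{i=a}^nS_i\Big\}. \tag{5}$$

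The following bounds are of a standard kind. The third uses the virtual clock of Zhang (1990).

**Lemma 2.** *(a) One FCFS machine gives speed 1 and latency 0.*

*(b) If $S_n\le p$, then $m$ FCFS machines give speed $m$ and latency $2p$.*

*(c) If all processing times are at most $p$, one machine can serve $K$ streams with any positive speeds satisfying $\sum_ks_k\le1$, each with latency $Kp$.*

**Proof.** Part (a) is the recursion $C_n=\max(A_n,C_{n-1})+S_n$.

For (b), let $T_n$ be the starting time of job $n$, and let $a\le n$ be the last job that started on arrival. All machines are busy during $[A_a,T_n)$. They work on jobs $a,\dots,n-1$ and on at most $m-1$ earlier jobs. So $m(T_n-A_a)\le(m-1)p+\sum_{i=a}^{n-1}S_i$, and $C_n\le T_n+p$.

For (c), give job $n$ of stream $k$ the stamp $V_n=\max(A_n,V_{n-1}+S_{n-1}/s_k)$, with $V_1=A_1$. Let the machine work FCFS, treating the stamps as arrival times. This is possible because a free machine knows the stamp of the first waiting job of every stream. The work of stream $k$ with stamps in $[x,y]$ is at most $s_k(y-x)+p$. Hence $C_n\le V_n+Kp$, which implies (5). ∎

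Call a sequence *causal* if its $n$th term is a function of $S_1,\dots,S_n$ and of random numbers private to the stream. To each stream we attach one or two token nodes in series, driven by causal sequences, and a constant $h$.

### Rule R

*STEP 1.* Process the jobs as in Lemma 2, and put finished jobs in the output buffer.

*STEP 2.* When jobs $1,\dots,n$ are all finished, compute the $n$th term of each driving sequence.

*STEP 3.* Simulate the token nodes with the actual arrival times $A_1,A_2,\dots$. Let $D_n$ be the $n$th departure from the last node. Release job $n$ at time $D_n+h$.

**Lemma 3.** *Suppose that the driving sequences of each stream are causal, mutually independent, and i.i.d. exponential with the required means. Suppose also that, almost surely, $C_n\le D_n+h$ for all $n$ and all arrival times. Then Rule R can be executed as a local rule. Jobs move between workstations as in the network of Lemma 1 in which each stream is replaced by its token nodes and a delay node.*

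**Proof.** Since $D_i\le D_n$ for $i\le n$, jobs $1,\dots,n$ are finished by time $D_n+h$. Whether $D_n\le t-h$ is determined by the arrivals up to time $t-h$ and by the first $n$ driving terms. The workstation therefore has both the job and the necessary information in time.

The driving sequences of different streams are functions of disjoint families of independent variables. They do not depend on the external arrivals or the routing draws. Hence, the virtual network has the law considered in Lemma 1. ∎

It remains to construct the driving sequences. The next lemma covers the work in every window of jobs by a constant allowance per job, followed by exponential variables. When the machine falls far behind the constant allowance, we lengthen the exponential variables. At other times we adjust their distribution so that an observer who sees only these variables cannot detect any change.

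**Lemma 4.** *Let $0<r<\nu$. There are a constant $\Delta$ and a causal i.i.d. sequence $(E_n)$, exponential with rate $r$, such that almost surely*

$$\sum_{i=a}^nS_i\le\Delta+\max_{a\le c\le n}\Big\{\frac{c-a+1}{r}+\sum_{i=c}^nE_i\Big\}\qquad\text{for all }a\le n. \tag{6}$$

**Proof.** Put $\eta=(\nu-r)/2$. For a small $\alpha>0$, define

$$g(x)=\min(r,\alpha x^+),\qquad\Gamma(x)=\int_0^xg(u)\,du,\qquad w(x)=\frac{e^{\Gamma(x)}}{1-g(x)/r}\quad(x<r/\alpha).$$

Then $w\ge1$, and $w(x)=1$ for $x\le0$. We first show that $\alpha$ and $\beta<1$ can be chosen so that

$$E\,e^{\eta(S-1/r)+\Gamma(x+S)}\le\beta\,w(x)\qquad(0\le x<r/\alpha). \tag{7}$$

Let $\psi=g(x)$. We have $\Gamma(x+S)-\Gamma(x)\le S\min(r,\psi+\alpha S)$. By the mean value theorem, the left side of (7) divided by $w(x)$ is at most

$$e^{-\eta/r}\Big[(1-\psi/r)M(\psi+\eta)+\alpha E\big(S^2e^{(r+\eta)S}\big)\Big].$$

The last expectation is finite because $r+\eta<\nu$. By (1), applied with the rate $\nu=r+2\eta$,

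$$(1-\psi/r)M(\psi+\eta)\le\frac\nu r\cdot\frac{r-\psi}{r+\eta-\psi}\le1+\frac{\eta}{r+\eta}<e^{\eta/r}.$$

This proves (7) for small $\alpha$. Fix such an $\alpha$, put $K=2/(1-\beta)$, and define $U>0$ by $e^{\eta U}=K^2$.

For $y\ge0$, consider the distribution on $(0,\infty)$ with hazard rate $r-g(y-t)$ at time $t$. Its density is $R(y,t)\,re^{-rt}$, where

$$R(y,t)=\big(1-g(y-t)/r\big)\,e^{\Gamma(y)-\Gamma(y-t)} .$$

The function $R$ vanishes unless $y-t<r/\alpha$, and in that case

$$R(y,t)\,w\big((y-t)^+\big)=e^{\Gamma(y)}. \tag{8}$$

*Construction.* Let $\mathcal E_n=\sigma(E_1,\dots,E_n)$ and $u_0=\ell_0=0$. At step $n$ put

$$u_n=(u_{n-1}+S_n-1/r)^+,\qquad y_n=\ell_{n-1}+S_n .$$

Call the step an *alarm* if $u_n>U$. Using regular conditional distributions, define

$$q_n(t)=E\big[\mathbf 1\{u_n>U\}R(y_n,t)\mid\mathcal E_{n-1}\big],$$

$$\bar q_n=P(u_n>U\mid\mathcal E_{n-1})=\int_0^\infty q_n(t)\,re^{-rt}dt .$$

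With fresh random numbers, proceed as follows.

- At an alarm, draw $E_n$ from the density $R(y_n,t)\,re^{-rt}$, and put $\ell_n=(y_n-E_n)^+$.
- Otherwise, draw $E_n$ from the density $\dfrac{1-q_n(t)}{1-\bar q_n}\,re^{-rt}$, and put $\ell_n=0$.

In both cases $0\le\ell_n<r/\alpha$ almost surely. We must verify that the second density is well defined and nonnegative. To do so, we prove by induction that

$$E\big[e^{\eta u_n}w(\ell_n)\mid\mathcal E_n\big]\le K. \tag{9}$$

This holds for $n=0$. Assume it for $n-1$, and put

$$Y_n=\exp\{\eta(u_{n-1}+S_n-1/r)+\Gamma(y_n)\}.$$

The variable $S_n$ is independent of everything constructed before step $n$. So (7) gives $E[Y_n\mid\mathcal E_{n-1}]\le\beta K$. At an alarm, (8) gives $R(y_n,t)\le e^{\Gamma(y_n)}\le Y_n/K^2$. Hence $q_n(t)\le1/K$ for all $t$, and $\bar q_n\le1/K<1$. Step $n$ is therefore well defined.

The conditional density of $E_n$ given $\mathcal E_{n-1}$ is

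$$\big[q_n(t)+1-q_n(t)\big]\,re^{-rt}=re^{-rt}.$$

So $E_n$ is exponential and independent of $\mathcal E_{n-1}$.

By Bayes' formula and (8), the left side of (9) at $E_n=t$ is at most

$$E\big[\mathbf 1\{u_n>U\}Y_n\mid\mathcal E_{n-1}\big]+\frac{1-q_n(t)}{1-\bar q_n}\,E\big[\mathbf 1\{u_n\le U\}e^{\eta u_n}\mid\mathcal E_{n-1}\big].$$

Since $e^{\eta u_n}\le1+Y_n$, this is at most $(1+\beta K)/(1-1/K)=K$. The induction is complete.

*Proof of (6).* At every alarm, $S_i-E_i\le\ell_i-\ell_{i-1}$. If steps $a,\dots,n$ are all alarms, then $\sum_{i=a}^n(S_i-E_i)\le r/\alpha$, and we take $c=a$. Otherwise, let $c$ be the last of these steps that is not an alarm. Then

$$\sum_{i=a}^c(S_i-1/r)\le u_c\le U,\qquad\sum_{i=c+1}^n(S_i-E_i)\le r/\alpha .$$

Thus (6) holds with $\Delta=U+r/\alpha$. ∎

We can now establish the product form.

**Theorem 1.** *If $\lambda_j<m_j\nu_j$, workstation $j$ has a product-form rule. These rules can be used at any number of workstations simultaneously, the remaining workstations being ordinary. For every routing with the given visit rates, $(N_1(t),\dots,N_J(t))$ then converges in distribution to a vector with independent components and finite means. The law of component $j$ depends only on the data of workstation $j$.*

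*The same holds if the classes at workstation $j$ fall into families $k$, each with its own bounded processing time distribution, threshold rate $\nu_{jk}$ and visit rate $\lambda_{jk}$, provided that*

$$\sum_k\lambda_{jk}/\nu_{jk}<m_j .$$

*In that case the data of the workstation include the rates $\lambda_{jk}$.*

**Proof.** Assign each arriving job to one of the $m$ machines, uniformly at random. Each machine serves one stream, with speed 1 and latency 0. Choose $r$ with $\lambda/m<r<\nu$, and $\theta>0$ with $(\lambda/m)(1/r+\theta)<1$.

Attach two token nodes to each stream. The first has parameters $(1/r,\theta)$ and is driven by fresh random numbers. The second has parameters $(0,1/r)$ and is driven by the sequence of Lemma 4. Applying (4) to the two nodes in turn gives

$$D_n\ge A_a+\frac{c-a+1}r+\sum_{i=c}^nE_i\qquad(a\le c\le n).$$

By (5) and (6), $C_n\le D_n+\Delta$. Take $h=\Delta$. Both token nodes have load less than one, so Lemmas 3 and 1 apply. In the limit, $N_j$ is a sum of independent geometric and Poisson variables whose parameters depend only on workstation $j$. Different workstations use different nodes and are therefore independent.

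Now suppose there are $K$ families, with processing times at most $p$. Choose speeds $s_k>\lambda_{jk}/(m\nu_{jk})$ with $\sum_ks_k\le1$. After the random assignment, let each machine serve its $K$ streams as in Lemma 2(c). For family $k$, the variables $S_n/s_k$ have threshold rate $s_k\nu_{jk}>\lambda_{jk}/m$. Apply the preceding construction to these variables, and add $Kp$ to $h$. ∎

For NBUE processing times, the conditions of Theorem 1 reduce to the usual requirement that the load be less than one. For other distributions extra machines may be needed. The next theorem shows that this is not a defect of our construction.

**Theorem 2.** *If $\lambda>m\nu$, the workstation has no product-form rule.*

**Proof.** Suppose it has one. Feed the workstation with a Poisson process of rate $\lambda$, without feedback. Let $D(s,t)$ be the number of releases in $(s,s+t]$. We first show that

$$\limsup_{s\to\infty}Ez^{D(s,t)}\le e^{-\lambda t(1-z)}\qquad(t>0,\ 0<z<1). \tag{10}$$

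Fix $0<t'<t$ and an integer $k>\lambda t'$. Send the released jobs through a line of $k$ ordinary single-machine workstations with rate $k/t'$. As the rule is local, this does not affect $D(s,t)$. Let $Y_k(s)$ be the number of jobs in the line. By Definition 1, as $s\to\infty$ it converges to a sum of $k$ independent geometric variables with load $\lambda t'/k$. As $k\to\infty$, this sum converges to a Poisson variable with mean $\lambda t'$.

Suppose the line contains at most $n$ jobs at time $s$. The time needed to clear these jobs is at most the largest weight of a monotone path through an $n\times k$ array of independent exponential variables with mean $t'/k$. Such a path consists of $n$ row segments and has $k+n-1$ cells. By Kolmogorov's inequality, the partial sums in each row are uniformly close to their means. So, for fixed $n$, the largest weight tends to $t'$ in probability as $k\to\infty$.

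If these jobs have left by time $s+t$, then $Y_k(s+t)\le D(s,t)$. Letting $s$, $k$ and $n$ tend to infinity in this order, and then $t'\uparrow t$, proves (10).

Next, choose $n_0$ with $P(N(s)\le n_0)\ge1/2$ for all large $s$. Processing times are not known in advance. We may therefore take the durations of the operations started after time $s$ from $m$ independent i.i.d. sequences, one for each machine, all independent of $N(s)$. Let $Q_1(t),\dots,Q_m(t)$ be their renewal counting processes.

A job released in $(s,s+t]$ was either present at time $s$, or was started and completed within that interval. Hence $D(s,t)\le N(s)+\sum_iQ_i(t)$, and (10) yields

$$\tfrac12z^{n_0}\big(Ez^{Q_1(t)}\big)^m\le e^{-\lambda t(1-z)}\qquad\text{for all }t>0 .$$

For $0<\psi<\lambda(1-z)/m$, integration between successive renewal epochs now gives

$$\infty>\int_0^\infty\psi e^{\psi t}\,Ez^{Q_1(t)}\,dt=\big(M(\psi)-1\big)\sum_{n\ge0}\big(zM(\psi)\big)^n .$$

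So $zM(\psi)<1$. Given $0<\psi<\lambda/m$, let $z\uparrow1-m\psi/\lambda$. We obtain (1) with $r=\lambda/m$. Thus $\lambda\le m\nu$, a contradiction. ∎

Unless $\lambda/\nu$ is an integer, the least number of machines that permits a product form is therefore $\lfloor\lambda/\nu\rfloor+1$. If $\nu=0$, no number of machines suffices.

## 3. WORK-IN-PROCESS AND MACHINE ALLOCATION

The rule of Theorem 1 was not designed to keep WIP small. For IFR processing times, one token node per workstation suffices. We compare the processing time with a shifted exponential variable that has the same variance and a slightly larger mean.

**Lemma 5.** *Let $S$ be IFR with mean $\tau$, and let $0<\delta\le1/2$. There are $d\ge0$ and $\theta>0$ with $d+\theta=(1+\delta)\tau$, and a causal i.i.d. exponential sequence $(X_n)$ with mean $\theta$, such that almost surely*

$$\sum_{i=a}^nS_i\le\pi\tau\sqrt{2/\delta}+\sum_{i=a}^n(d+X_i)\qquad\text{for all }a\le n. \tag{11}$$

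**Proof.** Let $\sigma\le\tau$ be the standard deviation of $S$. If $\sigma=0$, take $d=\tau$, $\theta=\delta\tau$ and fresh variables $X_n$. Otherwise, put

$$\theta=\sigma,\qquad d_0=\tau-\sigma,\qquad d=d_0+\delta\tau .$$

Let $X$ be exponential with mean $\sigma$. Denote the survival functions of $S$, $d_0+X$ and $d+X$ by $\bar B$, $\bar G_0$ and $\bar G$, and put $\varphi=\bar G_0-\bar B$. Since $S$ and $d_0+X$ have the same first two moments, we may define

$$\Phi(t)=\int_{-\infty}^t(t-u)\varphi(u)\,du=\int_t^\infty(u-t)\varphi(u)\,du .$$

Then $\Phi'$ is Lipschitz and $\Phi''=\varphi$ almost everywhere.

We have $\varphi\ge0$ on $(-\infty,d_0]$, and $\log\bar B-\log\bar G_0$ is concave on $[d_0,\infty)$. Hence $\{\varphi<0\}$ is an interval, possibly empty. The two integral formulas show that $\Phi\ge0$ to the left and to the right of this interval. On the interval $\Phi$ is concave, and $\Phi(\infty)=0$. Thus $\Phi\ge0$ everywhere. Consequently, for every real $t$,

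$$\int_t^\infty(u-t)\bar B(u)\,du\le\int_t^\infty(u-t)\bar G_0(u)\,du\le\sigma^2e^{-(t-d_0)/\sigma}.$$

Using this at $t-2\sigma$ gives $2\sigma^2\bar B(t)\le e^2\sigma^2e^{-(t-d_0)/\sigma}$. As $e^2/2<4$, we obtain

$$\Phi(t)\le\sigma^2\bar G_0(t),\qquad\varphi(t)\ge-3\bar G_0(t)\qquad(t\ge d_0). \tag{12}$$

Put $\omega=\sqrt{\delta/2}\,/\tau$ and $\gamma=\omega^2d^2/2$. Since $d\le3\tau/2$, we have $\gamma<1$. We claim that

$$\bar G(t)-\bar G_0(t)+\gamma\varphi(t)\ge\omega^2\Phi(t)\qquad\text{for all }t. \tag{13}$$

**Case a:** $t\le d$. Here $\bar G(t)=1$, so the left side equals

$$(1-\gamma)\big(1-\bar G_0(t)\big)+\gamma\big(1-\bar B(t)\big)\ge\gamma\big(1-\bar B(t)\big).$$

The function $\varphi$ vanishes on the negative half-line, and $\varphi(u)\le1-\bar B(t)$ for $u\le t$. So $\Phi(t)\le(1-\bar B(t))\,d^2/2$, and (13) follows.

**Case b:** $t>d$. Here $\bar G(t)=e^{\delta\tau/\sigma}\bar G_0(t)$. By (12), it suffices to have $\delta\tau/\sigma\ge3\gamma+\omega^2\sigma^2$. Now $\sigma d^2\le\sigma(3\tau/2-\sigma)^2\le\tau^3/2$. Therefore

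$$\sigma(3\gamma+\omega^2\sigma^2)=\omega^2\big(\tfrac32\sigma d^2+\sigma^3\big)\le\tfrac74\omega^2\tau^3<\delta\tau .$$

This proves (13). Together with $\Phi\ge0$, it gives

$$\bar G-\bar B\ge(1-\gamma)(\Phi''+\omega^2\Phi)\quad\text{almost everywhere}.$$

Let $Z$ be independent of $S$ and $X$, with density $(\omega/2)\sin\omega y$ on $[0,\pi/\omega]$. Integrating by parts twice, we find for every $x$ that

$$\begin{aligned}P(Z+d+X>x)-P(Z+S>x)&\ge\frac{(1-\gamma)\omega}2\int_0^{\pi/\omega}\sin(\omega y)\,(\Phi''+\omega^2\Phi)(x-y)\,dy\\&=\frac{(1-\gamma)\omega^2}2\big[\Phi(x)+\Phi(x-\pi/\omega)\big]\ge0 .\end{aligned}$$

So $Z+S$ is stochastically smaller than $Z+d+X$. Both laws are continuous. The increasing quantile map $T$ from the first to the second therefore satisfies $T(Z+S)\ge Z+S$ almost surely.

Draw $Z_0$ from the law of $Z$. At step $n$, use fresh random numbers to draw $(Z_n,X_n)$ from the conditional law of $(Z,X)$ given

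$$Z+d+X=T(Z_{n-1}+S_n).$$

Suppose that $Z_{n-1}$ has the law of $Z$ and is independent of $(X_1,\dots,X_{n-1})$. Then $(Z_n,X_n)$ has the law of the independent pair $(Z,X)$, and is also independent of $(X_1,\dots,X_{n-1})$. By induction, the $X_n$ are i.i.d. exponential, and they are causal by construction. Finally, $S_n\le d+X_n+Z_n-Z_{n-1}$. Summing and using $0\le Z_n\le\pi/\omega$ gives (11). ∎

**Theorem 3.** *Let the processing times be IFR and let $\rho<1$. Suppose either that $m=1$, and put $b=0$, or that $S\le p$, and put $b=2p$. Then there is a product-form rule under which the machines work FCFS without inserted idleness, jobs are released in order of arrival, and the mean WIP is exactly*

$$\hat L(m)=\frac{\rho}{1-\rho}+\frac{8\rho}{(1-\rho)^{2/3}}+\lambda b. \tag{14}$$

*This holds for every routing, provided that each other workstation is ordinary or uses a rule of Theorem 1 or of this theorem. Moreover,*

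$$\hat L(m)\le L(m)+8L(m)^{2/3}+\lambda b\qquad\text{and}\qquad\hat L(m)\le(9+b/\tau)L(m). \tag{15}$$

**Proof.** By Lemma 2, the jobs form one stream with speed $m$ and latency $b$. Apply Lemma 5 with $\delta=(1-\rho)^{4/3}/2$. Use Rule R with one token node, with parameters $(d/m,\theta/m)$, driven by $X_n/m$. By (4), (5) and (11), $C_n\le D_n+h$ whenever

$$h\ge h_0=b+\frac{2\pi\tau}{m(1-\rho)^{2/3}} .$$

The token node has load $\varrho=\rho(1+\delta)$, and $1-\varrho\ge(1-\rho)/2$. Lemmas 3 and 1 give product form, with mean WIP $\varrho/(1-\varrho)+\lambda h$. Furthermore,

$$\frac{\varrho}{1-\varrho}-\frac\rho{1-\rho}\le\frac{2\rho\delta}{(1-\rho)^2}=\frac{\rho}{(1-\rho)^{2/3}},\qquad\lambda h_0=\lambda b+\frac{2\pi\rho}{(1-\rho)^{2/3}} .$$

Since $1+2\pi<8$, some $h\ge h_0$ gives exactly (14). The quantity $\rho(1-\rho)^{-2/3}$ is at most $(\rho/(1-\rho))^{2/3}$ and also at most $\rho/(1-\rho)$. So (15) follows from (3). ∎

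An isolated machine with nearly constant processing times has only about half the $M/M/1$ WIP in heavy traffic. One might therefore hope for a smaller leading term in (14). The next theorem rules this out for any guarantee that does not depend on the routing, whether or not the rule gives product form.

**Theorem 4.** *Consider one workstation with any processing time distribution and $\rho<1$. Let jobs arrive at rate $q\lambda$, and let each released job return for rework with probability $1-q$, so that the visit rate is $\lambda$. For any local rules, which may depend on $q$,*

$$\liminf_{q\downarrow0}\ \liminf_{T\to\infty}\frac1T\int_0^TEN(t)\,dt\ \ge\ L(m).$$

**Proof.** We may assume that the left side, $\bar L$ say, is finite. The number $N$ changes only at external arrivals and exits; simultaneous releases are treated one at a time. These events divide $[0,T]$ into periods, whose expected number is at most $H=2q\lambda T+1$.

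Fix $n\ge1$. Let $Tp_n$ be the expected time in $[0,T]$ with $N=n$. Let $r_n$ and $s_n$ be the expected numbers of releases and of starts made while $N=n$. Each release is an exit with probability $q$. Comparing crossings between levels $n-1$ and $n$ gives

$$q\lambda Tp_{n-1}\le qr_n+1 .$$

In a period at level $n$, at most $n$ releases belong to operations started before the period. Hence $r_n\le s_n+nH$.

Fix $c>0$ and put $\tau_c=E\min(S,c)$. In a period at level $n$, at most $\min(n,m)$ machines are busy, and at most $m$ operations extend beyond its end. The duration of an operation is independent of the decision to start it. So Wald's identity gives

$$s_n\tau_c\le\min(n,m)\,Tp_n+mcH .$$

Combining the three inequalities, we obtain

$$\lambda p_{n-1}\le\frac{\min(n,m)}{\tau_c}\,p_n+\Big(2q\lambda+\frac1T\Big)\Big(n+\frac{mc}{\tau_c}\Big)+\frac1{qT}.$$

Let $T\to\infty$ and then $q\downarrow0$, along subsequences that attain the lower limits and along which all $p_n$ converge. The means stay bounded, so the limit $(p_n)$ is a probability distribution with mean at most $\bar L$. Letting $c\to\infty$ gives

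$$\lambda p_{n-1}\le\mu\min(n,m)\,p_n\qquad(n\ge1).$$

By (2), $p_n/P_n$ is nondecreasing. Hence $(p_n)$ is stochastically larger than $(P_n)$, and $\bar L\ge L(m)$. ∎

For a fixed workstation covered by Theorem 3, the best routing-independent guarantee is thus $L(m)(1+o(1))$ as $\rho\uparrow1$. We now return to allocation. Let $z_{SA}(W)$ and $z_{RA}(W)$ be the optimal costs of the two problems in Section 1.

**Corollary 1.** *Suppose that the processing times at each workstation $j$ are IFR and bounded by $p_j$. Put*

$$W'=W+8\Big(\sum_jv_j\Big)^{1/3}W^{2/3}+2\sum_jv_j\lambda_jp_j .$$

*Then every allocation that is feasible for* **SA** *with target $W$ is feasible for* **RA** *with target $W'$, and*

$$z_{RA}(W')\le z_{SA}(W)\le z_{RA}(W).$$

**Proof.** Use the rule of Theorem 3 at every workstation. The first assertion and the first inequality follow from (15) and Hölder's inequality. For the second inequality, give each workstation its own rework loop and let $q\downarrow0$. By Theorem 4, every solution of **RA** with target $W$ satisfies $\sum_jv_jL_j(m_j)\le W$. ∎

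Frenk et al. (1994, Theorem 2) show that their algorithm **SA3** finds a feasible allocation for **SA** whose cost in excess of $F(m^L)$ is at most $3/2$ times the optimal excess. Under the assumptions of Corollary 1, this allocation meets the target $W'$ on the actual machines for every routing. It also satisfies

$$F(m)-F(m^L)\le\tfrac32\big(z_{RA}(W)-F(m^L)\big).$$

If the target may not be exceeded, one can replace $L_j$ by $\hat L_j$ in **SA**, with $b=2p_j$. By (14), $\hat L_j$ is convex and increasing in $\rho_j$, and hence convex and decreasing in $m_j$. The resulting problem is again a convex knapsack problem, and its constraint is the true WIP under the rules of Theorem 3. It is feasible when $W>2\sum_jv_j\lambda_jp_j$.

## 4. NUMERICAL ILLUSTRATION

Table I applies Theorems 1 and 2 to a workstation with offered load $\lambda\tau=3.5$. Four machines suffice for a load below one in every row. For a gamma distribution with squared coefficient of variation $c^2\ge1$, (1) gives $\nu=\mu/c^2$. For a finite mixture of exponential distributions, $\nu$ is the smallest of their rates.

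**Table I**
Machines Needed for Product Form at Offered Load 3.5

| Processing time | $\nu/\mu$ | Least number of machines |
|---|---|---|
| Any NBUE distribution | 1 | 4 |
| Gamma, $c^2=1.5$ | 2/3 | 6 |
| Hyperexponential, slowest phase with mean $3\tau$ | 1/3 | 11 |
| Lognormal | 0 | None suffices |

For one IFR machine, (14) gives $\hat L/L=1+8(1-\rho)^{1/3}$. This ratio is about 4.7 at $\rho=0.9$, 2.7 at $\rho=0.99$ and 1.8 at $\rho=0.999$. Convergence to one is slow, and we have not optimized the constant.

## 5. CONCLUSIONS AND SUGGESTIONS FOR FURTHER RESEARCH

Exact product form does not require exponential processing times, preemption, or advance knowledge of the work. Local rules achieve it when $\lambda<m\nu$ and cannot achieve it when $\lambda>m\nu$. For bounded IFR processing times, the exponential allocation model also describes the best design that works for all routings, up to the change of target in Corollary 1.

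These results concern controlled systems. They do not say that FCFS with immediate release has product form, and for a particular routing our rules may carry more WIP than immediate release would. The rule of Theorem 1 uses conditional distributions whose computation we have not studied.

Several questions remain open. We have not decided the boundary case $\lambda=m\nu$ with $\nu<\mu$. For $m>1$, Theorem 3 needs bounded processing times, and its term $2\lambda p$ is negligible only when the spare capacity is a small fraction of one machine. Removing this term would make the result much sharper for large workstations. Finally, our rule for product-dependent processing times reserves capacity for each family. It would be useful to know whether the $M/M/m$ value can be approached in that case as well.
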